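\documentclass[11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\oz}{\omega_0}
\newcommand{\ou}{\omega_1}
\newcommand{\ub}{\bar u}
\newcommand{\by}{\bm{y}}
\newcommand{\hby}{\hat{\bm{y}}}
\newcommand{\tby}{\tilde{\bm{y}}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bd}{\bm{d}}
\newcommand{\hbd}{\hat{\bm{d}}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\btau}{\bm{\tau}}

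\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Mixed-precision explicit stabilized methods of arbitrary order\\ with an optimal number of high-precision evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit stabilized methods spend most of their function evaluations on stability, and these evaluations are natural candidates for low precision. Croci and Rosilho de Souza showed that Runge--Kutta--Chebyshev (RKC) methods of order $p=1,2$ keep their order if $p$ evaluations per step are made in high precision. They left open the construction of higher-order schemes and a proof of stability. We address both questions. Let $u$ be the unit roundoff of the low precision, $\Dt$ the step size, and $\rho$ the spectral radius of the symmetric stiff part of the problem. For every $p$ we construct an explicit stabilized multistep scheme of order $p$ that needs a \emph{single} high-precision evaluation per step as long as $u\Dt\rho$ is below a threshold independent of $p$. For arbitrary $u\Dt\rho$ it needs $O(1+\sqrt{u\Dt\rho})$ high-precision and $O(1+\sqrt{\Dt\rho})$ low-precision evaluations. We prove stability and convergence under worst-case rounding errors, with constants independent of $\rho$ and $u$, and we show that these counts are optimal up to constant factors among schemes of Krylov type. We also prove that the original mixed-precision RKC schemes are linearly stable when $u\Dt\rho$ is small, whatever the condition number, and that the first-order-preserving ones can blow up when $u\Dt\rho>8$.
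\end{abstract}

\noindent\textbf{Key words:} explicit stabilized methods, mixed precision, rounding errors, high-order time integration, stability, lower bounds.

\smallskip
\noindent\textbf{MSC:} 65L04, 65L06, 65L20, 65M12, 65G50, 65Y20.

\section{Introduction}

Low-precision arithmetic is faster than double precision and moves less data, but a time integrator run entirely in low precision stops converging at the level of the unit roundoff. A mixed-precision integrator tries to recover convergence with as few high-precision operations as possible. In this paper we ask how few are enough for stiff problems
\begin{equation}\label{eq:ode}
\by'=\bff(t,\by),\qquad \by(0)=\by^0,\qquad t\in[0,T],
\end{equation}
whose stiff part is symmetric and nonpositive, with spectral radius at most $\rho$. Semi-discrete parabolic equations are the standard example. Explicit stabilized methods, such as the Runge--Kutta--Chebyshev (RKC) methods \cite{VHS90} and ROCK4 \cite{Abd02}, advance such problems by a step $\Dt$ with $s=O(1+\sqrt{\Dt\rho})$ evaluations of $\bff$.

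The closest earlier work is that of Croci and Rosilho de Souza \cite{CR22}. Their main theorem \cite[Theorem 3.3]{CR22} shows that suitably rewritten RKC methods of order $p=1,2$ retain their order with $p$ high-precision evaluations per step. This is a statement about the limit $\Dt\to0$ for a fixed problem. Their estimates for the stiff regime \cite[Theorems 3.4 and 3.5]{CR22} assume internal stability, and their bound on the growth of the solution \cite[Theorem 3.6]{CR22} allows an amplification at every step. They list two open questions: stable order-preserving schemes of higher order, and a stability theory that copes with rounding errors.

Mixed-precision time integration has since developed in several directions. The perturbed Runge--Kutta framework of Grant \cite{Gra22} has been given a stability theory for implicit methods \cite{BGG24,Dri26}. It has also been extended to two-derivative methods, with order conditions for the rounding error up to order three \cite{GGH26}. Exponential integrators are treated in \cite{BRG23}. Classical explicit methods are treated in \cite{ABMR26}, with an error bound containing a term of the size of the unit roundoff. Shankar and Chan \cite[Appendix A]{SC26} run stabilized methods of orders three and four in mixed precision, and leave order preservation at these orders aside as a harder problem. To our knowledge, both questions of \cite{CR22} have remained open.

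Let $\ub$ be the normwise accuracy of a low-precision matrix-vector product, which for sparse matrices is a modest multiple of the unit roundoff $u$. Our results are governed by the parameter
\begin{equation}\label{eq:theta}
\theta=\ub\,\Dt\,\rho .
\end{equation}
\begin{enumerate}[label=\roman*)]
\item For every $p$ we construct an explicit scheme that is linearly stable for every step size (Theorem~\ref{thm:stab}) and converges with order $p$ on nonlinear problems, with constants independent of $\rho$ and $\ub$ (Theorem~\ref{thm:main}, the main result). If $\theta\le1/24$, a step costs one high-precision evaluation and fewer than $2\sqrt{1+\Dt\rho}$ low-precision products, whatever the order. For larger $\theta$ it costs $O(\sqrt\theta)$ high-precision and $O(\sqrt{\Dt\rho})$ low-precision evaluations.
\item The schemes of \cite{CR22} are linearly stable when $\theta$ is below a constant that depends only on the damping (Theorem~\ref{thm:rkc}). For their first-order-preserving schemes a condition of this form is necessary (Theorem~\ref{thm:blowup}).
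\item A scheme of Krylov type that satisfies the error bound in i) cannot make do with fewer than $\max(1,c\sqrt{u\Dt\rho})$ high-precision evaluations in every step (Theorem~\ref{thm:lower}).
\end{enumerate}
The new schemes carry $p$ auxiliary vectors from one step to the next, so they are not Runge--Kutta methods. Some memory is unavoidable, since a one-step scheme of Krylov type needs $p$ high-precision evaluations to reach order $p$ (Remark~\ref{rem:onestep}).

Several ingredients come from work in exact arithmetic. Van der Houwen and Sommeijer \cite{HS83} combined an extrapolation predictor, a backward differentiation (BDF) corrector and Chebyshev iteration to obtain stabilized methods of order up to six. The observation that a good predictor makes a fixed error reduction per step sufficient goes back to the incomplete iterations of \cite{DDE79,BPST89}. Implicit multistep formulas of every order that are stable on the negative real axis are due to Cryer \cite{Cry73}, and the damped difference operator that we use also underlies the implicit-explicit schemes of \cite{RSSZ17}. For large $\theta$ we use the accelerated extragradient iteration of Monteiro and Svaiter \cite{MS13}, in the manner of gradient sliding \cite{KBBGS22}, together with recursive regularization \cite{All18,LOZ23}. We prove the versions of these tools that we need.

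Section~\ref{sec:prelim} fixes the assumptions and recalls the schemes of \cite{CR22}. Section~\ref{sec:new} introduces and analyzes the new schemes. Section~\ref{sec:rkc} deals with the stability of mixed-precision RKC methods, Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the order of symmetric matrices. For $G\succeq0$ we set $\|\bv\|_G^2=\langle G\bv,\bv\rangle$. The maximum of $\|\cdot\|$ over $[0,T]$ is denoted by $\|\cdot\|_\infty$.

\subsection{Rounding error model and class of problems}

Our model of the arithmetic is that of \cite{CR22}, in normwise form.

\begin{assumption}\label{ass:arith}
High-precision computations, which include all linear combinations of vectors, are exact. Underflow and overflow do not occur. For a known $\ub\in(0,1]$, the low-precision product $\hat J(\bv)$ of a vector $\bv$ with any of the matrices $J$ used below, all of which satisfy $\|J\|\le\rho$, obeys
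\begin{equation}\label{eq:model}
\|\hat J(\bv)-J\bv\|\le\ub\rho\|\bv\| .
\end{equation}
\end{assumption}

For symmetric matrices with at most $\bar m$ nonzero entries per row one can take $\ub=O(\bar m^2u)$ \cite[Lemma 2.1]{CR22}. Nothing else is assumed about the error in \eqref{eq:model}. It may be nonlinear in $\bv$ and may change from call to call. Assumption~\ref{ass:arith} is in force throughout.

\begin{assumption}\label{ass:prob}
The solution of \eqref{eq:ode} belongs to $C^{p+1}[0,T]$. There are $L\ge0$, $\mathcal R\in(0,\infty]$, $\rho>0$ and symmetric nonpositive matrices $A(t)$ and $J(t,\bv)$ such that, whenever $0\le t'\le t\le T$ and $\|\bv-\by(t)\|\le\mathcal R$,
\begin{gather}
\|\bff(t,\bv)-\bff(t,\by(t))-A(t)(\bv-\by(t))\|\le L\|\bv-\by(t)\|,\label{eq:lip}\\
-A(t)\preceq e^{L(t-t')}\bigl(-A(t')\bigr),\label{eq:var}\\
\|J(t,\bv)-A(t)\|\le L,\qquad \|J(t,\bv)\|\le\rho.\label{eq:jac}
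\end{gather}
\end{assumption}

The schemes use $\bff$ and products with $J$, while $A(t)$ appears only in the analysis. One should think of $L$ as moderate and of $\rho$ as arbitrarily large.

\begin{example}
If $\bff=A\by+\bg(t,\by)$, with $A$ symmetric nonpositive and $\bg$ Lipschitz near the solution, take $J=A(t)=A$. In the setting of \cite[Theorems 3.4 and 3.5]{CR22}, the problem is autonomous, $\bff'$ is symmetric nonpositive and $\|\bff''\|\le C_{\bff''}$. There we can take $A(t)=\bff'(\by^0)$, $J(t,\bv)=\bff'(\bv)$ and $L=C_{\bff''}(\mathcal R+\|\by-\by^0\|_\infty)$. Condition \eqref{eq:var} also admits diffusion operators whose coefficients are uniformly positive and Lipschitz in time.
\end{example}

\subsection{The mixed-precision Runge--Kutta--Chebyshev methods}\label{sec:recall}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. Their recurrence shows that if $\bE_1=X\bE_0$ and $\bE_j=2X\bE_{j-1}-\bE_{j-2}+\bxi_{j-1}$ for $j\ge2$, then
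\begin{equation}\label{eq:voc}
\bE_k=T_k(X)\bE_0+\sum_{j=1}^{k-1}U_{k-1-j}(X)\bxi_j .
\end{equation}
Given $\oz$, $\ou$ and $b_0,\dots,b_s$, define $\mu_1=b_1\ou$ and, for $j\ge2$,
\begin{equation}\label{eq:coef}
\mu_j=\frac{2\ou b_j}{b_{j-1}},\qquad \nu_j=\frac{2\oz b_j}{b_{j-1}},\qquad \kappa_j=-\frac{b_j}{b_{j-2}},\qquad \gamma_j=-\mu_j\bigl(1-b_{j-1}T_{j-1}(\oz)\bigr).
\end{equation}
The RKC methods with damping $\eps>0$ have $\oz=1+\eps/s^2$ and
\begin{align*}
\text{RKC1:}\quad&\ou=T_s(\oz)/T_s'(\oz),&& b_j=1/T_j(\oz),\\
\text{RKC2 }(s\ge2):\quad&\ou=T_s'(\oz)/T_s''(\oz),&& b_j=T_j''(\oz)/T_j'(\oz)^2\ \ (j\ge2),\quad b_0=b_1=b_2 .
\end{align*}
In exact arithmetic, stage $j$ has the stability polynomial \cite{VHS90}
\begin{equation}\label{eq:Rj}
R_j(z)=1-b_j\bigl(T_j(\oz)-T_j(\oz+\ou z)\bigr),
\end{equation}
and the abscissae $c_j=R_j'(0)$ satisfy $c_s=b_s\ou T_s'(\oz)=1$. The number of stages is chosen so that
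\begin{equation}\label{eq:cfl}
\Dt\rho\le(1+\oz)/\ou .
\end{equation}
The right-hand side is the usual damped stability boundary. It is close to $(2-\frac43\eps)s^2$ for RKC1 and to $\frac23(1-\frac2{15}\eps)(s^2-1)$ for RKC2.

For $\bff=A\by$, the mixed-precision schemes of \cite{CR22} read
\begin{equation}\label{eq:mprkc}
\begin{dcases}
\hbd_0=\bm0,\qquad \hbd_1=\mu_1\Dt A\hby^n,\\
\hbd_j=\nu_j\hbd_{j-1}+\kappa_j\hbd_{j-2}+(\mu_j+\gamma_j)\Dt A\hby^n+\mu_j\Dt\,\hat\Delta\bff_{j-1},\quad j=2,\dots,s,\\
\hby^{n+1}=\hby^n+\hbd_s .
\end{dcases}
\end{equation}
The first-order-preserving schemes take $\hat\Delta\bff_j=\hat A(\hbd_j)$. The second-order-preserving hybrid scheme replaces this by $\hat A(\hbd_j-c_j\Dt A\hby^n)+c_j\Dt A^2\hby^n$ whenever $\|\hbd_j-c_j\Dt A\hby^n\|\le\|\hbd_j\|$. In all cases
\begin{equation}\label{eq:rkcerr}
\|\hat\Delta\bff_j-A\hbd_j\|\le\ub\rho\|\hbd_j\| .
\end{equation}

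\section{Order-preserving mixed-precision methods of arbitrary order}\label{sec:new}

\subsection{A heuristic introduction}

By \eqref{eq:model}, a low-precision product does little harm if it is applied to a small vector. The first-order-preserving schemes \eqref{eq:mprkc} apply it to increments of size $O(\Dt)$. The hybrid scheme reduces these to $O(\Dt^2)$ by subtracting a Taylor term. Every further Taylor term would cost another high-precision evaluation, and would multiply the stiff components by another factor $\Dt\rho$.

Past steps provide the same information at no cost. Suppose that we extrapolate them to a prediction with error $O(\Dt^{p+1})$ and evaluate $\bff$ there in high precision. Then only a correction of size $O(\Dt^{p+1})$ is left to compute, and a fixed relative accuracy is enough for consistency.

Stability is more delicate, because the error in the correction can point in any direction. However, its \emph{size} is controlled by the increments of the numerical solution, and the squares of these increments are what a parabolic energy estimate dissipates. We can therefore absorb the rounding errors without any spectral information about them. Polynomial extrapolation would amplify the increments by up to $2^p$. We use repeated exponential smoothing instead, tuned so that the amplification is bounded independently of $p$.

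\subsection{Mixed-precision schemes for nonlinear problems}

Fix $p\ge1$ and let
\begin{equation}\label{eq:ak}
\alpha=\frac1{4p},\qquad r=1-\alpha,\qquad a_0=1,\qquad a_k=\alpha\int_0^1x\,(r+\alpha x)^{k-1}\,dx\quad(k\ge1),\qquad \sigma=\sum_{k=0}^{p-1}a_k .
\end{equation}
Since $0<a_k\le\alpha/2$ for $k\ge1$, and by Bernoulli's inequality,
\begin{equation}\label{eq:sigma}
1\le\sigma\le\tfrac98,\qquad r^p\ge\tfrac34 .
\end{equation}
For $N$ steps we use the grid
\begin{equation}\label{eq:grid}
t^n=\chi(n),\qquad h_n=\chi'(n),\qquad \chi(x)=T(x/N)^q,\qquad \Dt=h_N=qT/N,
\end{equation}
with either $q=1$ (the \emph{uniform grid}) or $q=2p+1$ (the \emph{graded grid}). The only purpose of the graded grid is to make the scheme self-starting. In both cases $h_n$ is nondecreasing and $t^n-t^{n-1}\le h_n\le\Dt$.

The scheme stores $\hby^n\approx\by(t^n)$ and $p$ vectors $\bmm^n=(\bmm_1^n,\dots,\bmm_p^n)$. One step is given by
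\begin{equation}\label{eq:scheme}
\begin{dcases}
\tilde\bv_k=\textstyle\sum_{j=k+1}^p\bmm_j^{n-1}\quad(k=0,\dots,p),\qquad \tby^n=\hby^{n-1}+\tilde\bv_0,\\
\bb^n=h_n\bff(t^n,\tby^n)-\textstyle\sum_{k=0}^{p-1}a_k\tilde\bv_k,\\
\bv_k^n=\tilde\bv_k+\hbd^n\quad(k=0,\dots,p),\\
\hby^n=\hby^{n-1}+\bv_0^n,\qquad \bmm_k^n=\bmm_k^{n-1}+\alpha\bv_k^n\quad(k=1,\dots,p).
\end{dcases}
\end{equation}
Here $\bff(t^n,\tby^n)$ is evaluated in high precision. The correction $\hbd^n$ is computed from $\bb^n$ by the explicit recurrences of Section~\ref{sec:corr}. The only property of $\hbd^n$ used in the analysis is
\begin{equation}\label{eq:req}
\|\hbd^n-\bd^n\|\le\tfrac18\|\bd^n\|,\qquad\text{where}\quad \bd^n=(\sigma I-h_nJ_n)^{-1}\bb^n,\quad J_n=J(t^n,\tby^n).
\end{equation}

\begin{remark}
With $\alpha=1$ we would have $a_k=1/(k+1)$, the $\bv_k^n$ would be backward differences, and \eqref{eq:scheme} with $\hbd^n=\bd^n$ would be the linearly implicit BDF method, which is unstable for $p>6$.
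\end{remark}

\subsection{Evaluation of the correction}\label{sec:corr}

To satisfy \eqref{eq:req} we must approximate $\bx^*=M^{-1}\bb$, where $M=I-h_nJ_n/\sigma$ and $\bb=\bb^n/\sigma$. With $\Lambda=1+\Dt\rho$ and $\hat M(\bv)=\bv-h_n\hat J_n(\bv)/\sigma$, we have
\begin{equation}\label{eq:M}
I\preceq M\preceq\Lambda I,\qquad \Lambda>1,\qquad \|\hat M(\bv)-M\bv\|\le\theta\|\bv\| .
\end{equation}

\paragraph{Scenario 1: $\theta\le1/24$.}
We use the recurrence of RKC1 with a stronger damping, that is, the Chebyshev iteration \cite{GV61}. Let $\mu_j,\nu_j,\kappa_j$ be given by \eqref{eq:coef} with
\[
s=\lceil2\sqrt\Lambda\,\rceil,\qquad \ou=\frac2{\Lambda-1},\qquad \oz=1+\ou,\qquad b_j=\frac1{T_j(\oz)},
\]
and compute
\begin{equation}\label{eq:sweep}
\bx_0=\bm0,\qquad \bx_1=\mu_1\bb,\qquad \bx_j=\nu_j\bx_{j-1}+\kappa_j\bx_{j-2}+\mu_j\bigl(\bb-\hat M(\bx_{j-1})\bigr),\quad j=2,\dots,s .
\end{equation}

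\begin{lemma}\label{lem:sweep}
If \eqref{eq:M} holds with $\theta\le1/2$, then $\|\bx_s-\bx^*\|\le(\frac1{27}+2\theta)\|\bx^*\|$.
\end{lemma}

\begin{proof}
The matrix $X=\oz I-\ou M$ has its spectrum in $[-1,1]$. Let $\bxi_j=\hat M(\bx_j)-M\bx_j$ and $\bE_j=(\bx_j-\bx^*)/b_j$. Since $\nu_j+\kappa_j=1$, we have
\[
\bE_0=-\bx^*,\qquad \bE_1=X\bE_0,\qquad \bE_j=2X\bE_{j-1}-\bE_{j-2}-2\ou T_{j-1}(\oz)\bxi_{j-1}.
\]
We apply \eqref{eq:voc} with $\|T_k(X)\|\le1$ and $\|U_{k-1-j}(X)\|\le k-j$. At the point $\oz=1+\ou$ we have $2\ou T_j=T_{j+1}-2T_j+T_{j-1}$, and hence
\[
\sum_{j=1}^{k-1}(k-j)\,2\ou T_j(\oz)=T_k(\oz)-1-k\ou\le T_k(\oz)-1 .
\]
It follows that
\[
\|\bx_k-\bx^*\|\le b_k\|\bx^*\|+(1-b_k)\,\theta\max_{j<k}\|\bx_j\| .
\]
As $\theta\le1/2$, induction gives $\|\bx_k\|\le2\|\bx^*\|$ for all $k$, so $\|\bx_s-\bx^*\|\le(b_s+2\theta)\|\bx^*\|$. Finally,
\[
T_s(\oz)=\cosh\Bigl(s\log\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Bigr)\ge\cosh\frac{2s}{\sqrt\Lambda}\ge\cosh4>27.\qedhere
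\]
\end{proof}

Since $\frac1{27}+\frac2{24}<\frac18$, the choice $\hbd^n=\bx_s$ satisfies \eqref{eq:req} in this scenario.

\paragraph{Scenario 2: $\theta>1/24$.}
The rounding errors may now exceed the smallest eigenvalue of $M$. Low precision can still solve systems with the matrix $I+M/(64\theta)$, and we use these solves inside an accelerated outer iteration whose residuals are computed in high precision. Note that $\theta\le\Lambda$, because $\ub\le1$. The iteration and the proof of the next lemma are given in Appendix~\ref{app}.

\begin{lemma}\label{lem:outer}
If \eqref{eq:M} holds with $1/24<\theta\le\Lambda$, then iteration \eqref{eq:outer} returns a vector $\bx$ with $\|\bx-\bx^*\|\le\frac18\|\bx^*\|$. It uses at most $266\sqrt\theta$ high-precision and $1341\sqrt\Lambda$ low-precision products with $M$.
\end{lemma}

In this scenario we set $\hbd^n=\bx$. In both scenarios all coefficients are known in advance and no inner products are needed.

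\subsection{Cost analysis}\label{sec:cost}

Every step of \eqref{eq:scheme} evaluates $\bff$ once, in high precision. The numbers of products with $J_n$ are bounded as follows:
\begin{equation}\label{eq:cost}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
&\text{high precision}&\text{low precision}\\\hline
\theta\le1/24&0&2\sqrt{1+\Dt\rho}\\
\theta>1/24&266\sqrt{\ub\Dt\rho}&1341\sqrt{1+\Dt\rho}
\end{array}
\end{equation}
Neither the threshold nor the counts depend on $p$. The order enters the cost of a step only through $O(p)$ vector operations and stored vectors. For comparison, RKC2 and ROCK4 need about $1.24\sqrt{\Dt\rho}$ and $1.7\sqrt{\Dt\rho}$ stages. The constants in the second row are large and we have not optimized them. That row serves to identify the correct growth rate, see Section~\ref{sec:lower}, and we claim no practical speed-up for it.

\subsection{Convergence and stability analysis}

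We first prove two energy inequalities, Lemmas~\ref{lem:energy} and \ref{lem:filter}, and a consistency estimate, Lemma~\ref{lem:cons}. They are combined in Lemma~\ref{lem:step}, from which both theorems of this section follow. The first inequality is the familiar descent estimate for a gradient step with an error.

\begin{lemma}\label{lem:energy}
Let $0\preceq G\preceq(2-\delta)I$ and $\bw=-G\be+\bpi$. Then
\[
\|\be+\bw\|_G^2-\|\be\|_G^2\le2\|\bpi\|\,\|\bw\|-\delta\|\bw\|^2 .
\]
\end{lemma}

\begin{proof}
The left-hand side equals $2\langle G\be,\bw\rangle+\|\bw\|_G^2=2\langle\bpi,\bw\rangle-2\|\bw\|^2+\|\bw\|_G^2$.
\end{proof}

For the second inequality, set $\bar a_k=a_k$ for $1\le k<p$ and $\bar a_p=1/4$, so that $\sum_{k=1}^p\bar a_k\le3/8$. For $\bz=(\bz_1,\dots,\bz_p)$ let
\[
Z_k(\bz)=\frac1\alpha\sum_{j=1}^kr^{j-1}\|\bz_j\|^2,\qquad Z(\bz)=\sum_{k=1}^p\bar a_kZ_k(\bz).
\]
From \eqref{eq:sigma} we obtain
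\begin{equation}\label{eq:Zequiv}
\frac{3p}4\sum_{j=1}^p\|\bz_j\|^2\le Z(\bz)\le\frac{3p}2\sum_{j=1}^p\|\bz_j\|^2 .
\end{equation}

\begin{lemma}\label{lem:filter}
Let $\bw_k=\bw_{k-1}-\bz_k$ and $\bz_k^+=\bz_k+\alpha\bw_k$ for $k=1,\dots,p$. Then
\[
2\|\bw_0\|\sum_{k=1}^p\bar a_k\|\bw_k\|+Z(\bz^+)-Z(\bz)\le\tfrac78\|\bw_0\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding $\|\bz_j+\alpha\bw_j\|^2$ and $\|\bw_j+\bz_j\|^2$ gives the identity
\[
r\|\bw_j\|^2+\alpha^{-1}\bigl(\|\bz_j^+\|^2-\|\bz_j\|^2\bigr)=\|\bw_{j-1}\|^2-\|\bz_j\|^2 .
\]
We drop the last term, multiply by $r^{j-1}$ and sum over $j\le k$, which yields $r^k\|\bw_k\|^2+Z_k(\bz^+)-Z_k(\bz)\le\|\bw_0\|^2$. Since $2\|\bw_0\|\|\bw_k\|\le r^k\|\bw_k\|^2+r^{-k}\|\bw_0\|^2$ and $r^{-k}\le4/3$,
\[
2\|\bw_0\|\,\|\bw_k\|+Z_k(\bz^+)-Z_k(\bz)\le\tfrac73\|\bw_0\|^2 .
\]
Multiplying by $\bar a_k$ and summing over $k$ proves the claim.
\end{proof}

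Next we define the quantities that $\bv_k^n$ and $\bmm_k^n$ approximate. Let $\bY(x)=\by(\chi(x))$ on $[0,N]$, and extend $\bY$ to $x<0$ by its Taylor polynomial of degree $p$ at $0$. For all integers $n\le N$ and $k=1,\dots,p$, let
\begin{equation}\label{eq:ref}
\bar\bv_0^n=\bY(n)-\bY(n-1),\qquad \bar\bmm_k^n=\alpha\sum_{i\ge0}r^i\,\bar\bv_{k-1}^{n-i},\qquad \bar\bv_k^n=\bar\bv_{k-1}^n-\bar\bmm_k^{n-1}.
\end{equation}
The series converge because the sequences are polynomial for $n\le0$. The exact starting values $\bar\bmm_k^0$ are linear combinations of $\bY'(0),\dots,\bY^{(p)}(0)$. We measure the local error by
\[
\btau^n=\sum_{k=0}^{p-1}a_k\bar\bv_k^n-\bY'(n),\qquad \delta_n=\|\btau^n\|+\|\bar\bv_p^n\| .
\]

\begin{lemma}\label{lem:cons}
There is a constant $C$, depending only on $p$, such that $\delta_n\le C\max_{0\le x\le n}\|\bY^{(p+1)}(x)\|$ for $1\le n\le N$.
\end{lemma}

\begin{proof}
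Let $\zeta$ be the backward shift and $\nabla=1-\zeta$. By \eqref{eq:ref} we have $\bar\bv_k=W^k\nabla\bY$, where
\[
W=1-\alpha\zeta\sum_{i\ge0}r^i\zeta^i=\nabla(\alpha+r\nabla)^{-1}.
\]
On polynomials of degree at most $p$, the operators $\nabla$ and $W$ are nilpotent, $W^k\nabla=0$ for $k\ge p$, and $\nabla=\alpha W(1-rW)^{-1}$. On this space, therefore,
\[
(1-x\nabla)^{-1}=(1-rW)\bigl(1-(r+\alpha x)W\bigr)^{-1}=1+\sum_{k\ge1}\alpha x(r+\alpha x)^{k-1}W^k,
\]
and differentiation is the operator
\[
-\log(1-\nabla)=\int_0^1(1-x\nabla)^{-1}\nabla\,dx=\sum_{k=0}^{p-1}a_kW^k\nabla .
\]
Thus $\btau^n$ and $\bar\bv_p^n$ vanish when $\bY$ is a polynomial of degree at most $p$, and we may subtract from $\bY$ its Taylor polynomial of degree $p$ at $n$. The remainder has zero derivative at $n$. Its norm at $n-i$ is at most $i^{p+1}\max_{[0,n]}\|\bY^{(p+1)}\|/(p+1)!$. Each $W^k\nabla$ is a convolution whose weights depend only on $p$ and $k$ and decay geometrically, so the claim follows.
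\end{proof}

We denote the errors by
\[
\be^n=\hby^n-\by(t^n),\qquad \bw_k^n=\bv_k^n-\bar\bv_k^n,\qquad \bz_k^n=\bmm_k^n-\bar\bmm_k^n,\qquad \Theta_n=\|\be^n\|+\sum_{k=1}^p\|\bz_k^n\| .
\]
By \eqref{eq:scheme} and \eqref{eq:ref}, the computed and the exact quantities obey the same linear relations. Consequently
\begin{gather}
\bw_0^n=\be^n-\be^{n-1},\qquad \bw_k^n=\bw_{k-1}^n-\bz_k^{n-1},\qquad \bz_k^n=\bz_k^{n-1}+\alpha\bw_k^n,\label{eq:rel}\\
\|\tby^n-\by(t^n)\|=\Bigl\|\be^{n-1}+\sum_{k=1}^p\bz_k^{n-1}-\bar\bv_p^n\Bigr\|\le\Theta_{n-1}+\|\bar\bv_p^n\| .\label{eq:pred}
\end{gather}
Finally, let $A_n=A(t^n)$, $S_n=(I-h_nA_n)^{-1}$ and $G_n=I-S_n$. Then $0\preceq G_n\preceq I$ and $G_n\preceq-h_nA_n$.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:prob} hold, $16L\Dt\le1$ and $\|\tby^n-\by(t^n)\|\le\mathcal R$. Then, with $\phi_n=\delta_n+L\Dt\,\Theta_{n-1}$,
\begin{equation}\label{eq:step}
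\|\be^n\|_{G_n}^2+Z(\bz^n)+\tfrac18\|\bw_0^n\|^2\le\|\be^{n-1}\|_{G_n}^2+Z(\bz^{n-1})+2\phi_n\|\bw_0^n\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm\eta=\hbd^n-\bd^n$. By \eqref{eq:req} we have $\|\bd^n\|\le\frac87\|\hbd^n\|$ and $\|\bm\eta\|\le\frac17\|\hbd^n\|$. From \eqref{eq:scheme} and $\bb^n=(\sigma I-h_nJ_n)\bd^n$,
\begin{align*}
\sum_{k=0}^{p-1}a_k\bv_k^n&=h_n\bff(t^n,\tby^n)+\sigma\hbd^n-\bb^n\\
&=h_n\bff(t^n,\tby^n)+h_nA_n\hbd^n+h_n(J_n-A_n)\bd^n+(\sigma I-h_nA_n)\bm\eta .
\end{align*}
The exact solution satisfies $\sum_{k=0}^{p-1}a_k\bar\bv_k^n=h_n\bff(t^n,\by(t^n))+\btau^n$. Since $\tby^n+\hbd^n=\hby^n$, condition \eqref{eq:lip} gives
\[
\bff(t^n,\tby^n)+A_n\hbd^n-\bff(t^n,\by(t^n))=A_n\be^n+\bg,\qquad \|\bg\|\le L\|\tby^n-\by(t^n)\| .
\]
We subtract the two equations and solve for $\be^n$. This gives $\be^n=S_n\be^{n-1}+\bpi^n$, or equivalently
\begin{equation}\label{eq:erreq}
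\bw_0^n=-G_n\be^{n-1}+\bpi^n,
\end{equation}
where
\[
\bpi^n=S_n\Bigl(-\sum_{k=1}^{p-1}a_k\bw_k^n+h_n(J_n-A_n)\bd^n+(\sigma I-h_nA_n)\bm\eta+h_n\bg-\btau^n\Bigr).
\]
We have $\|S_n\|\le1$ and $\|S_n(\sigma I-h_nA_n)\|\le\sigma\le9/8$. By \eqref{eq:jac}, the terms containing $\bd^n$ and $\bm\eta$ therefore contribute at most $(\frac1{14}+\frac9{56})\|\hbd^n\|\le\frac14\|\hbd^n\|$. Using $\hbd^n=\bv_p^n=\bw_p^n+\bar\bv_p^n$ and \eqref{eq:pred}, we arrive at
\begin{equation}\label{eq:pi}
\|\bpi^n\|\le\sum_{k=1}^p\bar a_k\|\bw_k^n\|+\bigl(\tfrac14+\tfrac1{16}\bigr)\|\bar\bv_p^n\|+L\Dt\,\Theta_{n-1}+\|\btau^n\|\le\sum_{k=1}^p\bar a_k\|\bw_k^n\|+\phi_n .
\end{equation}
Now apply Lemma~\ref{lem:energy} with $\delta=1$ to \eqref{eq:erreq}, insert \eqref{eq:pi}, and apply Lemma~\ref{lem:filter} to \eqref{eq:rel}.
\end{proof}

\paragraph{Stability analysis.}
On linear problems the scheme dissipates a discrete energy, with no restriction on the step size, the stiffness or the precision.

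\begin{theorem}\label{thm:stab}
Let $\bff=A\by$ with $A$ symmetric nonpositive and $\|A\|\le\rho$, and let $J=A$. Let $h_n=\Dt$ for all $n$ and $G=I-(I-\Dt A)^{-1}$. For every $p\ge1$, every $\Dt>0$ and all starting values, scheme \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:diss}
\|\hby^n\|_G^2+Z(\bmm^n)+\tfrac18\|\hby^n-\hby^{n-1}\|^2\le\|\hby^{n-1}\|_G^2+Z(\bmm^{n-1}),\qquad n\ge1 .
\end{equation}
Moreover, $\|\hby^n-\hby^0\|^2\le8t^n\|\hby^0\|_{-A}^2+8nZ(\bmm^0)$, and $A\hby^n\to\bm0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with the solution $\by\equiv\bm0$, $L=0$ and $\mathcal R=\infty$. Then $\phi_n=0$, and \eqref{eq:step} is \eqref{eq:diss}. Summation gives
\[
\sum_{n\ge1}\|\bv_0^n\|^2\le8\|\hby^0\|_G^2+8Z(\bmm^0).
\]
The bound on $\|\hby^n-\hby^0\|$ follows from the Cauchy--Schwarz inequality and $G\preceq-\Dt A$. We also obtain $\bv_0^n\to\bm0$. Since $\bmm_k^n=r\bmm_k^{n-1}+\alpha\bv_{k-1}^n$ and $\bv_k^n=\bv_{k-1}^n-\bmm_k^{n-1}$, induction on $k$ shows that all $\bv_k^n$ tend to zero. By \eqref{eq:erreq} and \eqref{eq:pi} so does $G\hby^n$, and $\Dt A=-(I-\Dt A)G$.
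\end{proof}

\paragraph{Convergence analysis.}
We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $p\ge1$ there is a constant $C$, depending only on $p$, with the following property. Let Assumption~\ref{ass:prob} hold, $\Dt\le T$ and $16L\Dt\le1$. Then scheme \eqref{eq:scheme}, whose cost per step is one evaluation of $\bff$ and the products \eqref{eq:cost}, satisfies
\[
\max_{0\le n\le N}\|\hby^n-\by(t^n)\|\le\mathcal E,\qquad\text{provided that }\mathcal E\le\mathcal R,
\]
where $\mathcal E$ is given as follows.
\begin{enumerate}[label=\roman*)]
\item On the graded grid, with $\hby^0=\by^0$ and $\bmm^0=\bm0$,
\[
\mathcal E=Ce^{CLT}\,N^{-p}\max_{1\le k\le p+1}T^k\|\by^{(k)}\|_\infty .
\]
\item On the uniform grid, with arbitrary starting values,
\[
\mathcal E=Ce^{CLT}\Bigl(T\Dt^p\|\by^{(p+1)}\|_\infty+\|\be^0\|+\sqrt T\,\|\be^0\|_{-A(0)}+\sqrt N\max_{1\le k\le p}\|\bmm_k^0-\bar\bmm_k^0\|\Bigr).
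\]
\end{enumerate}
In particular, the constants and the step size restriction are independent of $\rho$, of $\ub$, of the number of stages and of the dimension.
\end{theorem}

\begin{proof}
Let $\ell=\max(1/T,16L)$ and $\lambda=\ell\Dt\le1$. In this proof we use the convention $h_0=h_1$ and $G_0=G_1$. Define
\[
\Phi_n=\|\be^n\|_{G_n}^2+Z(\bz^n)+\frac\lambda{32}\|\be^n\|^2 .
\]
By \eqref{eq:Zequiv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Theta}
\Theta_n^2\le\Bigl(\frac{32}\lambda+\frac43\Bigr)\Phi_n\le\frac{34}\lambda\Phi_n\le\frac{34}\ell\,\frac{\Phi_n}{h_n}.
\end{equation}

We first compare consecutive energy norms. Let $\beta_n=e^\lambda h_n/h_{n-1}\ge1+\lambda$. For $n\ge2$, condition \eqref{eq:var} gives $-h_nA_n\preceq\beta_n(-h_{n-1}A_{n-1})$. The map $\Psi(B)=I-(I+B)^{-1}$ preserves the order of nonnegative matrices, because inversion reverses it. It also satisfies $\Psi(\beta B)\preceq\beta\Psi(B)$ for $\beta\ge1$. Hence $G_n\preceq\beta_nG_{n-1}$, and this holds trivially for $n=1$.

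Suppose now that $\|\tby^n-\by(t^n)\|\le\mathcal R$, so that \eqref{eq:step} holds. We combine it with the inequalities
\[
2\phi_n\|\bw_0^n\|\le16\phi_n^2+\tfrac1{16}\|\bw_0^n\|^2,\qquad
\frac\lambda{32}\|\be^n\|^2\le(1+\lambda)\frac\lambda{32}\|\be^{n-1}\|^2+\tfrac1{16}\|\bw_0^n\|^2
\]
and obtain $\Phi_n\le\beta_n\Phi_{n-1}+16\phi_n^2$. Since $L\Dt\le\lambda/16$, estimate \eqref{eq:Theta} yields $16\phi_n^2\le32\delta_n^2+5\lambda\Phi_{n-1}$. As $h_n\ge h_{n-1}$, it follows that
\begin{equation}\label{eq:gron}
\frac{\Phi_n}{h_n}\le e^{6\lambda}\frac{\Phi_{n-1}}{h_{n-1}}+32\frac{\delta_n^2}{h_n}.
\end{equation}
Define $\mathcal E_0\ge0$ by
\[
\mathcal E_0^2=\frac{34}\ell\,e^{6\lambda N}\Bigl(\frac{\Phi_0}{h_1}+32\sum_{n=1}^N\frac{\delta_n^2}{h_n}\Bigr).
\]
Because $\ell h_n\le1$, we have $\delta_n\le\mathcal E_0$ for all $n$. Assume that $2\mathcal E_0\le\mathcal R$. If \eqref{eq:gron} holds for the steps $1,\dots,n-1$, then $\Theta_{n-1}\le\mathcal E_0$ by \eqref{eq:Theta}. Then \eqref{eq:pred} gives $\|\tby^n-\by(t^n)\|\le2\mathcal E_0\le\mathcal R$, so \eqref{eq:gron} also holds for step $n$. By induction, $\|\be^n\|\le\Theta_n\le\mathcal E_0$ for all $n\le N$.

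It remains to show that $2\mathcal E_0\le\mathcal E$ for a suitable $C$. Note that $1/\ell\le T$ and $\lambda N=q\ell T\le q(1+16LT)$. Below, $C$ denotes various constants depending only on $p$.

On the uniform grid, Lemma~\ref{lem:cons} gives $\delta_n\le C\Dt^{p+1}\|\by^{(p+1)}\|_\infty$, and so
\[
\frac1\ell\sum_{n=1}^N\frac{\delta_n^2}{h_n}\le CT^2\Dt^{2p}\|\by^{(p+1)}\|_\infty^2 .
\]
Furthermore $G_1\preceq e^{L\Dt}\Dt\,(-A(0))$ and $1/\lambda\le N$, whence
\[
\frac{\Phi_0}{\ell h_1}\le2T\|\be^0\|_{-A(0)}^2+NZ(\bz^0)+\|\be^0\|^2 .
\]
Together with \eqref{eq:Zequiv}, this proves ii).

On the graded grid, let $\mathcal M=\max_{1\le k\le p+1}T^k\|\by^{(k)}\|_\infty$. Since $x\chi'(x)=q\chi(x)$, induction on $j$ shows that $x^j\bY^{(j)}(x)$ is a linear combination of the vectors $\chi(x)^k\by^{(k)}(\chi(x))$, $1\le k\le j$, with coefficients depending only on $j$ and $q=2p+1$. Therefore
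\[
\|\bY^{(j)}(x)\|\le C\mathcal M\,x^{2p+1-j}N^{-2p-1},\qquad 1\le j\le p+1,\quad 0\le x\le N .
\]
These derivatives vanish at $0$, so $\bar\bmm^0=\bm0$ and $\Phi_0=0$. Lemma~\ref{lem:cons} gives $\delta_n\le C\mathcal Mn^pN^{-2p-1}$, while $h_n=qTn^{2p}N^{-2p-1}$. Hence
\[
\frac1\ell\sum_{n=1}^N\frac{\delta_n^2}{h_n}\le T\sum_{n=1}^N\frac{C\mathcal M^2}{TN^{2p+1}}=C\mathcal M^2N^{-2p},
\]
which proves i).
\end{proof}

\begin{remark}
Order preservation in the sense of \cite{CR22}, that is, for a fixed problem as $\Dt\to0$, needs no symmetry. For any smooth $\bff$, Assumption~\ref{ass:prob} holds with $A=J=0$ and $L$ a local Lipschitz constant. Low-precision products with the true Jacobian then satisfy \eqref{eq:model} with $\ub=1$ and $\rho$ any bound for $\|\hat J(\bv)\|/\|\bv\|$. For small $\Dt$ we are in Scenario 1, and Theorem~\ref{thm:main} gives order $p$ with one high-precision evaluation per step.
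\end{remark}

\begin{remark}\label{rem:const}
The smoothing that makes \eqref{eq:cost} independent of $p$ is paid for in the error constant. On the uniform grid $\bar\bv_p^n$ behaves like $(4p)^p\Dt^{p+1}\by^{(p+1)}$, so $C$ grows quickly with $p$.
\end{remark}

\section{Stability of the mixed-precision RKC methods}\label{sec:rkc}

Lemma~\ref{lem:energy} also applies to the schemes of \cite{CR22}, without any change to them. The obstacle identified there is that rounding errors move energy from strongly damped modes into weakly damped ones. We avoid it by showing that every internal stage, and hence every rounding error, is controlled by the final increment $\hbd_s$.

\begin{theorem}\label{thm:rkc}
For every $\eps>0$ there is $\theta_\eps>0$ with the following property. Let $A$ be symmetric nonpositive with $\|A\|\le\rho$, let \eqref{eq:cfl} hold, and let $\ub\Dt\rho\le\theta_\eps$. Set $G=I-R_s(\Dt A)$ and $\delta=\eps/(1+\eps)$. Then $0\preceq G\preceq-\Dt A$, and each of the schemes \eqref{eq:mprkc}, including the hybrid one, satisfies
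\begin{equation}\label{eq:rkcdiss}
\|\hby^{n+1}\|_G^2+\frac\delta2\|\hby^{n+1}-\hby^n\|^2\le\|\hby^n\|_G^2 .
\end{equation}
Moreover, $\|\hby^n-\hby^0\|^2\le(2n\Dt/\delta)\|\hby^0\|_{-A}^2$, and $A\hby^n\to\bm0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
In this proof $C$ denotes constants that depend only on $\eps$. Let $\Omega=T_s(\oz)$. The convexity of $T_s$ on $[1,\infty)$ and the inequality $\oz\le\cosh(\sqrt{2\eps}/s)$ give
\[
1+\eps\le\Omega\le\cosh\sqrt{2\eps}.
\]
We use two classical facts \cite{Riv90}: $\max_{[-1,1]}|T_j^{(k)}|=T_j^{(k)}(1)$, and $|P(x)|\le T_s(x)\max_{[-1,1]}|P|$ for $x\ge1$ and $\deg P\le s$. Since $T_j^{(k)}$ is nondecreasing on $[1,\infty)$, they imply
\[
T_j^{(k)}(1)\le T_j^{(k)}(\oz)=\max_{[-1,\oz]}|T_j^{(k)}|\le\Omega\,T_j^{(k)}(1),\qquad j\le s .
\]
With $T_j'(1)=j^2$, $T_j''(1)=j^2(j^2-1)/3$ and $U_{j-1}=T_j'/j$, we obtain for both RKC1 and RKC2
\begin{equation}\label{eq:coefbounds}
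C^{-1}\le b_j\le C,\qquad \ou s^2\le C,\qquad \max_{[-1,\oz]}|U_{j-1}|\le Cj .
\end{equation}

Let $g_j(x)=b_j(T_j(\oz)-T_j(x))$. We claim that, for $x\in[-1,\oz]$ and $j\le s$,
\begin{equation}\label{eq:g}
0\le g_j(x)\le Cg_s(x),\qquad g_s(x)\le2-\delta,\qquad g_s(x)\le(\oz-x)/\ou .
\end{equation}
On $[1,\oz]$ we have $0\le T_j'\le T_s'$, so $g_j/b_j\le g_s/b_s$. On $[-1,1]$ we have $g_j\le b_j(\Omega+1)$ and $g_s\ge b_s\eps$. This proves the first bound, and shows that $g_s$ vanishes only at $\oz$. For the second bound, note that $b_s\Omega\le1$. This is an equality for RKC1. For RKC2 it is the inequality $T_sT_s''\le(T_s')^2$, which holds because $T_s$ has real zeros and so $(T_s'/T_s)'\le0$. Thus $g_s\le b_s(\Omega+1)\le1+1/\Omega\le2-\delta$. The third bound follows from the mean value theorem and $b_s\ou T_s'(\oz)=1$.

By \eqref{eq:cfl}, the matrix $X=\oz I+\ou\Dt A$ has its spectrum in $[-1,\oz]$. By \eqref{eq:Rj} we have $G=g_s(X)$. Hence $0\preceq G\preceq(2-\delta)I$, $G\preceq-\Dt A$ and $\ker G=\ker A$.

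In exact arithmetic the stages of \eqref{eq:mprkc} would be $-g_k(X)\hby^n$. Write $\hbd_k=-g_k(X)\hby^n+\br_k$ and $\bxi_j=\hat\Delta\bff_j-A\hbd_j$. Formula \eqref{eq:voc}, applied to $\br_k/b_k$, gives the representation also used in \cite{CR22},
\[
\br_k=2\ou\Dt\sum_{j=1}^{k-1}\frac{b_k}{b_j}U_{k-1-j}(X)\bxi_j .
\]
Let $r_{\max}=\max_{k\le s}\|\br_k\|$. From \eqref{eq:rkcerr}, \eqref{eq:coefbounds} and the first bound in \eqref{eq:g},
\[
r_{\max}\le C\theta\max_{j\le s}\|\hbd_j\|\le C\theta\bigl(\|G\hby^n\|+r_{\max}\bigr)\le C\theta\bigl(\|\hbd_s\|+2r_{\max}\bigr).
\]
If $\theta\le\theta_\eps$ with $\theta_\eps$ small enough, it follows that $\|\br_s\|\le\frac\delta4\|\hbd_s\|$. Lemma~\ref{lem:energy} with $\bw=\hbd_s$ and $\bpi=\br_s$ now gives \eqref{eq:rkcdiss}.

Summation yields $\sum_n\|\hby^{n+1}-\hby^n\|^2\le(2\Dt/\delta)\|\hby^0\|_{-A}^2$, which implies the bound on $\|\hby^n-\hby^0\|$. Finally $\|G\hby^n\|\le2\|\hby^{n+1}-\hby^n\|\to0$, and $\ker G=\ker A$.
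\end{proof}

When \eqref{eq:cfl} is nearly an equality, the hypothesis of Theorem~\ref{thm:rkc} says that $\ub s^2$ is small. No restriction is placed on the condition number of $A$. To see that a hypothesis on $\theta$ is needed, we use an actual binary format with unit roundoff $u$ and rounding to nearest. A low-precision product rounds the matrix and the vector and then multiplies them in that format. Let $\rho$ be a power of two and
\begin{equation}\label{eq:hidden}
A_\eta=\frac\rho2\begin{pmatrix}-1&1-\eta\\1-\eta&-1\end{pmatrix},\qquad 0\le\eta<\frac u2 .
\end{equation}
This matrix is symmetric nonpositive, $\|A_\eta\|\le\rho$, and $(1,1)^\top$ is an eigenvector with eigenvalue $-\rho\eta/2$. The largest floating-point number below $1$ is $1-u$, so $1-\eta$ is rounded to $1$. Therefore
\begin{equation}\label{eq:blind}
\hat A_\eta(\bv)=\bm0\qquad\text{for every multiple $\bv$ of }(1,1)^\top .
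\end{equation}

\begin{theorem}\label{thm:blowup}
Let $\rho$ be a power of two and $u\Dt\rho>8$. There is $\eta\in(0,u/2)$ such that the first-order-preserving schemes \eqref{eq:mprkc}, applied to $\by'=A_\eta\by$ with $\hby^0=(1,1)^\top$, produce exponentially growing solutions for every $s$ and every damping.
\end{theorem}

\begin{proof}
By induction and \eqref{eq:blind}, all vectors are multiples of $(1,1)^\top$ and all $\hat\Delta\bff_j$ vanish. What remains of \eqref{eq:mprkc} is the recurrence for the terms of first order in $\Dt$ of the exact stages, so $\hbd_j=c_j\Dt A_\eta\hby^n$. Hence $\hby^{n+1}=(1-\Dt\rho\eta/2)\hby^n$. It suffices to choose $4/(\Dt\rho)<\eta<u/2$.
\end{proof}

For bfloat16 we have $u=2^{-8}$, and the condition reads $\Dt\rho>2048$. RKC1 with $\eps=0.05$ admits such steps from $s=33$ onwards. The stability observed in \cite{CR22} up to $s=512$ thus does not extend to all symmetric nonpositive matrices.

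\section{A lower bound on the number of high-precision evaluations}\label{sec:lower}

The matrices \eqref{eq:hidden} also show that the growth of the high-precision count in \eqref{eq:cost} cannot be avoided. We keep the binary format of the previous section and consider the problems
\begin{equation}\label{eq:test}
\by'=A\by+\frac{t^{p+1}}{(p+1)!}\,\bb,\qquad \by(0)=\bm0,\qquad \|\bb\|=1,
\end{equation}
where $A$ is symmetric nonpositive, has at most two nonzero entries per row, and satisfies $\|A\|\le\rho$.

\begin{definition}
A scheme for \eqref{eq:test} is of \emph{Krylov type} if every vector that it multiplies by $A$ or returns is a linear combination of $\bb$ and of the results of earlier products, in either precision. The coefficients are arbitrary and may depend on the data. An evaluation of $\bff$ counts as one high-precision product.
\end{definition}

Explicit Runge--Kutta and multistep methods, the schemes of \cite{CR22} and scheme \eqref{eq:scheme}, started from zero, are of this type. Algorithms that manipulate the entries of $A$, for instance to build a preconditioner or to emulate high precision, are not.

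The first $p$ derivatives of the solution of \eqref{eq:test} vanish at $0$, so zero starting values are exact. Theorem~\ref{thm:main}~ii), with $L=0$ and $T=t^n=n\Dt$, shows that scheme \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:target}
\|\hby^n-\by(t^n)\|\le K\,t^n\Dt^p\max_{0\le t\le t^n}\|\by^{(p+1)}(t)\|,\qquad n\ge1,
\end{equation}
with $K$ depending only on $p$. For these matrices $\ub=O(u)$, so it does so with $O(1+\sqrt{u\Dt\rho})$ high-precision products per step.

\begin{theorem}\label{thm:lower}
Fix $p$, $K$, $\Dt$ and $\rho$. Suppose that a scheme of Krylov type satisfies \eqref{eq:target} for all problems \eqref{eq:test}. Suppose also that in every step it uses at most $H$ high-precision products and any number of low-precision products. Then
\[
H\ge\max\bigl(1,\;c\sqrt{u\Dt\rho}\,\bigr),
\]
where $c>0$ depends only on $p$ and $K$.
\end{theorem}

\begin{proof}
The solution of \eqref{eq:test} is
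\[
\by(t)=t^{p+2}\psi(-tA)\bb,\qquad \psi(x)=\int_0^1e^{-x(1-\tau)}\frac{\tau^{p+1}}{(p+1)!}\,d\tau ,
\]
and $\by^{(p+1)}(t)=\int_0^te^{\tau A}\bb\,d\tau$ has norm at most $t$. With $\psi_0=\psi(0)=1/(p+2)!$ we have $0<\psi(x)\le\psi_0\min(1,(p+2)/x)$ for $x>0$. Choose $n$ so large that
\begin{equation}\label{eq:n}
Kn^{-p}\le\psi_0/4,\qquad \bar x:=nu\Dt\rho/8\ge4(p+2).
\end{equation}
Let $k=nH$, let $P^*$ be the best uniform approximation of $\psi$ on $[0,\bar x]$ of degree at most $k$, and let $E$ be its error.

We build a problem on which $E$ is attained, by a standard device from the analysis of Krylov methods \cite{Gre79}. By Chebyshev's alternation theorem, $\psi-P^*$ takes the values $\pm E$ with alternating signs at some points $x_0<\dots<x_{k+1}$ of $[0,\bar x]$. The divided difference on these points is a multiple of a functional $F\mapsto\sum_i(-1)^iw_iF(x_i)$ with $w_i>0$ and $\sum_iw_i=1$. It annihilates every polynomial $P$ of degree at most $k$. For every such $P$, therefore,
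\begin{equation}\label{eq:dual}
E=\Bigl|\sum_i(-1)^iw_i(\psi-P)(x_i)\Bigr|\le\Bigl(\sum_iw_i\,(\psi-P)(x_i)^2\Bigr)^{1/2}.
\end{equation}
Let $\rho'$ be the power of two in $(\rho/2,\rho]$. Let $A$ be block diagonal with $k+2$ blocks of the form \eqref{eq:hidden}, with $\rho'$ in place of $\rho$ and $\eta_i=2x_i/(\rho't^n)$. This is admissible, since $\eta_i\le u\rho/(4\rho')<u/2$. Let the $i$th block of $\bb$ be $\sqrt{w_i/2}\,(1,1)^\top$.

By induction and \eqref{eq:blind}, every block of every vector formed by the scheme is a multiple of $(1,1)^\top$, and every low-precision product is zero. Hence $\hby^n=(t^n)^{p+2}P(-t^nA)\bb$ for a polynomial $P$ of degree at most $k$. By \eqref{eq:dual} the error at $t^n$ is at least $(t^n)^{p+2}E$. Comparison with \eqref{eq:target} gives $E\le Kn^{-p}\le\psi_0/4$.

It follows that $|P^*|\le\frac54\psi_0$ on $[0,\bar x]$, $P^*(0)\ge\frac34\psi_0$ and $P^*(4(p+2))\le\frac12\psi_0$. Markov's inequality \cite{Riv90} states that $\max|P'|\le(2k^2/\bar x)\max|P|$ on $[0,\bar x]$ when $\deg P\le k$. With the mean value theorem it yields
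\[
\frac{\psi_0}{16(p+2)}\le\frac{2k^2}{\bar x}\cdot\frac{5\psi_0}4,\qquad\text{that is,}\qquad H^2\ge\frac{u\Dt\rho}{320(p+2)\,n}.
\]
In particular $H\ge1$, which settles the case $u\Dt\rho<1$ for any $c\le1$. If $u\Dt\rho\ge1$, then \eqref{eq:n} holds for an $n$ that depends only on $p$ and $K$, and the claim follows.
\end{proof}

\begin{remark}
The same proof, with $A$ diagonal, all products exact and $\bar x=n\Dt\rho$, shows that $c\sqrt{\Dt\rho}$ products are needed in total. Both counts in \eqref{eq:cost} are thus of optimal order. These bounds concern the largest number of products in a step, for a prescribed step size. They do not concern the total work needed to reach a given tolerance.
\end{remark}

\begin{remark}\label{rem:onestep}
Take $A$ and $\bb$ of the form used in the proof, with $H+2$ fixed distinct values $\eta_i$, and consider $\by'=A\by$, $\by(0)=\bb$. A one-step scheme of Krylov type with $H$ high-precision products returns a vector in the span of $\bb,A\bb,\dots,A^H\bb$. Since $A^{H+1}\bb$ lies outside this span, the local error is at least a positive multiple of $\Dt^{H+1}$ as $\Dt\to0$. A local error $O(\Dt^{p+1})$ therefore requires $H\ge p$. The counts of \cite{CR22} are optimal among such one-step schemes, and scheme \eqref{eq:scheme} improves on them by reusing past steps.
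\end{remark}

\section{Conclusions}\label{sec:concl}

Mixed-precision explicit stabilized methods exist for every order, and the number of high-precision evaluations that they need per step does not grow with the order. It is determined by $u\Dt\rho$. One evaluation suffices when this quantity is small, and a number proportional to $\sqrt{u\Dt\rho}$ is sufficient and, for schemes of Krylov type, necessary when it is large (Theorems~\ref{thm:main} and \ref{thm:lower}). The stability and error bounds hold for worst-case rounding errors, uniformly in the stiffness. The same quantity governs the stability of the mixed-precision RKC schemes of \cite{CR22} (Theorems~\ref{thm:rkc} and \ref{thm:blowup}).

Our results are theoretical, and we report no numerical experiments. The error constants grow quickly with $p$ (Remark~\ref{rem:const}) and the cost constants in Scenario 2 are large, so the parameters would need tuning before practical use. The uniform bounds require a smooth solution and a symmetric stiff part. Adaptive step sizes, stiff nonsymmetric terms and multirate versions of the schemes remain to be studied.

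\appendix

\section{Technical results for the evaluation of the correction}\label{app}

This appendix proves Lemma~\ref{lem:outer}. The outer iteration needs inner solves with a small residual, whereas Lemma~\ref{lem:sweep} gives a small error. We pass from one to the other by iterative refinement with growing shifts, a linear version of the recursive regularization in \cite{All18,LOZ23}.

\begin{lemma}\label{lem:shift}
Let $I\preceq B\preceq\Lambda'I$ with $\Lambda'>1$, and let $\|\hat B(\bv)-B\bv\|\le\|\bv\|/64$ for all $\bv$. Given $\bc$, recurrence \eqref{eq:shift} below computes a vector $\bq$ with $\|B\bq-\bc\|\le\|\bq\|$. It uses at most $10\sqrt{\Lambda'}$ products $\hat B$ and no high-precision product.
\end{lemma}

\begin{proof}
Let $l\ge1$ be the smallest integer with $4^l\ge\Lambda'$. Let $B_i=B+(4^i-1)I$ and $\hat B_i(\bv)=\hat B(\bv)+(4^i-1)\bv$. The matrix $4^{-i}B_i$ satisfies \eqref{eq:M} with $\Lambda=1+4^{-i}\Lambda'$ and $\theta=1/64$. Starting from $\bc_0=\bc$, compute for $i=0,\dots,l$
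\begin{equation}\label{eq:shift}
\bq_i=\text{the result of \eqref{eq:sweep} for }M=4^{-i}B_i,\ \bb=4^{-i}\bc_i,\qquad \bc_{i+1}=\bc_i-\hat B_i(\bq_i),
\end{equation}
and set $\bq=\sum_{i=0}^l\bq_i$.

Let $e_i=\|B_i^{-1}\bc_i\|$ and $\bxi_i=\hat B(\bq_i)-B\bq_i$. Since $\frac1{27}+\frac1{32}<0.07$, Lemma~\ref{lem:sweep} gives
\[
\|\bq_i-B_i^{-1}\bc_i\|\le0.07\,e_i,\qquad \|\bq_i\|\le1.07\,e_i,\qquad \|\bxi_i\|\le0.017\,e_i .
\]
Therefore $\|B_i^{-1}\bc_{i+1}\|\le e_i/10$. The matrices $B_i$ commute and increase with $i$, so $e_{i+1}\le e_i/10$ and $e_i\le10^{-i}e_0$. As $\|B_l\|\le2\cdot4^l$ and $l\ge1$, we also have $\|\bc_{l+1}\|\le2\cdot4^l\,10^{-l-1}e_0\le0.08\,e_0$. Summing the updates in \eqref{eq:shift} gives
\[
\bc-B\bq=\bc_{l+1}+\sum_{i=0}^l\bigl((4^i-1)\bq_i+\bxi_i\bigr).
\]
Using $\sum_{i\ge0}(4^i-1)10^{-i}=5/9$, we conclude that
\[
\|\bc-B\bq\|\le\bigl(0.08+1.07\cdot\tfrac59+0.017\cdot\tfrac{10}9\bigr)e_0\le0.7\,e_0,\qquad
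\|\bq\|\ge\bigl(0.93-\tfrac{1.07}9\bigr)e_0\ge0.8\,e_0 .
\]

Level $i$ uses $\lceil2\sqrt{1+4^{-i}\Lambda'}\,\rceil\le3+2^{1-i}\sqrt{\Lambda'}$ products. Since $l+1\le2^l\le2\sqrt{\Lambda'}$, the total is at most $10\sqrt{\Lambda'}$.
\end{proof}

We can now define the outer iteration, an instance of the method of \cite{MS13}. Let $\lambda=1/(64\theta)$, $B=I+\lambda M$ and $\hat B(\bv)=\bv+\lambda\hat M(\bv)$. Lemma~\ref{lem:shift} applies with $\Lambda'=1+\lambda\Lambda$. Let $k_*=\lceil128\sqrt\theta\,\rceil$ and $\bx_0=\bz_0=\bm0$. For $k=0,\dots,k_*-1$ compute
\begin{equation}\label{eq:outer}
\begin{dcases}
\tilde\bx_k=\tfrac k{k+2}\bx_k+\tfrac2{k+2}\bz_k,\\
\bx_{k+1}=\tilde\bx_k+\bq^k,\quad\text{with $\bq^k$ given by Lemma~\ref{lem:shift} for }\bc=\lambda(\bb-M\tilde\bx_k),\\
\bg_k=M\bx_{k+1}-\bb,\qquad \bz_{k+1}=\bz_k-\tfrac12\lambda(k+1)\bg_k,
\end{dcases}
\end{equation}
and return $\bx=\bx_{k_*}$. The two products with $M$ that appear explicitly are computed in high precision.

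\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $F(\bx)=\frac12\|\bx-\bx^*\|_M^2$, so that $\bg_k$ is the gradient of $F$ at $\bx_{k+1}$. We have $B\bq^k-\bc=\bq^k+\lambda\bg_k$. Lemma~\ref{lem:shift} thus gives $\|\bq^k+\lambda\bg_k\|\le\|\bq^k\|$, that is,
\[
\langle\bg_k,\bq^k\rangle\le-\tfrac\lambda2\|\bg_k\|^2 .
\]
Let $\Gamma_k=\lambda k(k+1)/4$ and $\lambda_k=\lambda(k+1)/2$. Then
\[
\Gamma_{k+1}=\Gamma_k+\lambda_k,\qquad \lambda_k^2\le\lambda\Gamma_{k+1},\qquad \Gamma_{k+1}\tilde\bx_k=\Gamma_k\bx_k+\lambda_k\bz_k .
\]
By the convexity of $F$ and $F(\bx^*)=0$,
\begin{align*}
\Gamma_{k+1}F(\bx_{k+1})-\Gamma_kF(\bx_k)
&\le\Gamma_k\langle\bg_k,\bx_{k+1}-\bx_k\rangle+\lambda_k\langle\bg_k,\bx_{k+1}-\bx^*\rangle\\
&=\Gamma_{k+1}\langle\bg_k,\bq^k\rangle+\lambda_k\langle\bg_k,\bz_k-\bx^*\rangle\\
&\le-\tfrac12\lambda_k^2\|\bg_k\|^2+\lambda_k\langle\bg_k,\bz_k-\bx^*\rangle\\
&=\tfrac12\|\bz_k-\bx^*\|^2-\tfrac12\|\bz_{k+1}-\bx^*\|^2 .
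\end{align*}
Summing over $k$ and using $M\succeq I$, we obtain
\[
\|\bx_{k_*}-\bx^*\|^2\le2F(\bx_{k_*})\le\frac{\|\bx^*\|^2}{\Gamma_{k_*}}\le\frac{256\,\theta}{k_*^2}\|\bx^*\|^2\le\frac1{64}\|\bx^*\|^2 .
\]
Since $\theta>1/24$, we have $k_*\le133\sqrt\theta$. The number of high-precision products is thus at most $2k_*\le266\sqrt\theta$. Because $\theta\le\Lambda$, the number of low-precision products is at most
\[
10k_*\sqrt{1+\lambda\Lambda}\le1330\sqrt{\theta+\Lambda/64}\le1341\sqrt\Lambda.\qedhere
\]
\end{proof}

\end{document}
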